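# Sharp Finite Element Error Bounds for Total Variation Regularized Gaussian Deblurring on the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear inverse problems with total variation regularization, Tian and Yuan estimate the distance between the minimizer $u$ and its piecewise affine finite element approximation $u_h$ when $A^*A$ is strongly monotone. This assumption excludes the Gaussian blur used in their experiments. We determine the worst-case rate for that operator on the unit square. We construct a fixed datum and slightly perturbed uniform meshes for which both $\|u-u_h\|_{L^1}$ and $\|u-u_h\|_{L^2}^2$ are at least $ch^{1/4}$. In particular, their estimate does not extend to injective operators. The error is a pollution effect: the mesh displaces one edge of the solution, and a second edge spreads out in response. A matching upper bound is proved for every datum and all shape-regular meshes, with a constant depending on the datum. Finally, after an arbitrarily small smooth rank-one perturbation that keeps the operator injective, there are a datum and quasi-uniform meshes with no algebraic convergence rate.

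**Keywords:** Linear inverse problem, Total variation, Finite element, Gaussian kernel, Lower bound, Pollution effect

## 1 Introduction

Let $\Omega=(0,1)^2$, and suppose that a discontinuous function is to be recovered from the Fredholm equation

$$Au(x):=\int_\Omega k(x,\xi)u(\xi)\,d\xi=g(x) \tag{1.1}$$

with a smooth kernel $k$ and $g\in L^2(\Omega)$. The standard example is the Gaussian blur $A_\eta$, $\eta>0$, whose kernel is $(2\pi\eta^2)^{-1}e^{-|x-\xi|^2/(2\eta^2)}$. Total variation (TV) regularization [1, 13] replaces (1.1) by the minimization of

$$E(v):=\tfrac12\|Av-g\|_{L^2(\Omega)}^2+\alpha\|Dv\|, \tag{1.2}$$

where $\alpha>0$ and $\|Dv\|$ is the isotropic total variation in $\Omega$. We denote by $u$ the minimizer in $BV(\Omega)$. We denote by $u_h$ the minimizer in the space $\mathcal S^1(\mathcal T_h)$ of continuous piecewise affine functions on a triangulation of mesh size $h$.

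The linearized primal-dual methods of Tian and Yuan [15] converge to $u_h$, so their final accuracy is determined by $u-u_h$. Extending the denoising analysis of [3, 16], they show that $E(u_h)-E(u)\le Ch^{\beta/(1+\beta)}$ if the $L^2$ modulus of continuity of $u$ is $O(t^\beta)$. In [15, Remark 3.1] they deduce

$$\|u-u_h\|_{L^2(\Omega)}^2\le Ch^{\beta/(1+\beta)} \tag{1.3}$$

when $A^*A$ is strongly monotone. For a step function, $\beta=1/2$ and the exponent is $1/3$.

No operator with a smooth kernel satisfies this assumption. The errors plotted for $A_\eta$ in [15, Figure 7] are therefore not covered by (1.3). Since inverting $A_\eta$ is severely ill-posed, it is not even clear that an algebraic rate should hold.

We show that the best replacement for (1.3), valid for $A=A_\eta$, every datum and all shape-regular meshes, is

$$\|u-u_h\|_{L^1(\Omega)}+\|u-u_h\|_{L^2(\Omega)}^2\le Ch^{1/4}, \tag{1.4}$$

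where $C$ may depend on $g$. Our main result, Theorem 3.1, gives a fixed datum and quasi-uniform meshes for which each term on the left is at least $ch^{1/4}$. The minimizer is a step function, so (1.3) is false for $A_\eta$. Theorem 4.1 proves (1.4) for a class of analytic kernels containing the Gaussian. Theorem 3.2 shows that no positive exponent survives if analyticity is weakened to $C^\infty$ regularity.

The minimizer in the main example has two straight edges. Near the first edge we perturb a uniform mesh, leaving a single aligned column of elements at distance $\delta\sim h^{1/2}$ from the edge. The discrete edge is trapped in this column. The second edge is degenerate: splitting it over a width $s$ costs only $O(s^4)$ in energy, but changes the blurred image by order $s^2$. The discrete minimizer uses this freedom to compensate for the displacement of the first edge, which leads to $s\sim\delta^{1/2}\sim h^{1/4}$. Thus the large error appears where the mesh is uniform and aligned with the solution.

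Section 2 collects the assumptions and two finite element lemmas, and relates our results to earlier work. Section 3 contains the lower bounds and Section 4 the upper bound. Section 5 concludes.

## 2 Preliminaries

In this section, we fix the setting and quantify how the total variation of a finite element function reacts to a mesh that is not aligned with it. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $P(F)$ for the perimeter of $F$ in $\Omega$, and $\mathcal I_h$ for nodal interpolation. Functions of one variable are also regarded as functions of $x_1$ on $\Omega$.

### 2.1 Assumptions and the Optimality Condition

We use two conditions on the operator in (1.1).

- **(A1)** $k\in C^\infty(\bar\Omega\times\bar\Omega)$, and the range of $A^*$ is dense in $C^1(\bar\Omega)$.
- **(A2)** $k$ is real analytic in a neighborhood of $\bar\Omega\times\bar\Omega$.

Under (A1), $A$ is injective. Hence $E$ is strictly convex, its sublevel sets are bounded in $BV(\Omega)$, and $u$ and $u_h$ exist and are unique.

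The operator $A_\eta$ satisfies both conditions. Indeed, if the convolution of a Gaussian with a compactly supported distribution vanishes on an open set, then it vanishes everywhere by analyticity. Taking Fourier transforms shows that the distribution is zero. By the Hahn–Banach theorem, the range of $A_\eta=A_\eta^*$ is dense in every $C^m(\bar\Omega)$. The same holds for the one-dimensional Gaussian operator $G$ on $L^2(0,1)$, for which $A_\eta=G\otimes G$.

We shall use density together with the following observation. If $\mathcal R$ is a dense subspace of a normed space $X$ and $L:X\to\mathbb R^N$ is linear and continuous, then $L(\mathcal R)=L(X)$. Correcting by a linear right inverse $L(X)\to\mathcal R$, we see that

$$\text{every }x\in X\text{ is a limit of elements }r\in\mathcal R\text{ with }Lr=Lx. \tag{2.1}$$

For a candidate minimizer $u$, put

$$w:=\alpha^{-1}A^*(g-Au),\qquad J(v):=\|Dv\|-(w,v).$$

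By convexity, $u$ minimizes $E$ if and only if it minimizes $J$. By homogeneity, this means $J\ge0$ and $J(u)=0$. In that case $\int_\Omega w=0$ and

$$E(v)-E(u)=\tfrac12\|A(v-u)\|^2+\alpha J(v). \tag{2.2}$$

### 2.2 Two Lemmas on Piecewise Affine Functions

The first lemma shows that interpolating a monotone profile has a cost of second order in $h$.

**Lemma 2.1.** *Let $T$ be a triangle of a shape-regular mesh, and let $y\in C^3(T)$ satisfy $|\nabla y|=1$. Let $U\in C^3(\mathbb R)$ be nondecreasing with $|U'|,|U''|,|U'''|\le M$. Then $v=\mathcal I_h(U\circ y)$ satisfies*

$$|\nabla v|-\nabla y\cdot\nabla v\le CMh^2\quad\text{on }T,$$

*where $C$ depends only on the shape regularity and on bounds for the derivatives of $y$.*

*Proof.* Since $U'\ge0$, Taylor's formula gives $(U'')^2\le2MU'$. Fix $x\in T$ and put $m=U'(y(x))$ and $n=\nabla y(x)$. The Hessian of $U\circ y$ at $x$ is $O(\sqrt{Mm})$, and its third derivatives on $T$ are $O(M)$. Expanding at $x$, we obtain

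$$\nabla v=mn+r_1+r_2,\qquad |r_1|\le Ch\sqrt{Mm},\quad |r_2|\le CMh^2.$$

If $m=0$, then $r_1=0$. Otherwise $|mn+r_1|\le m+n\cdot r_1+|r_1|^2/(2m)$. The assertion follows in both cases. □

We next describe the meshes for the lower bounds. Fix $\theta\in(0,\frac12]$ and let $h=1/n$. Start from the uniform triangulation with nodes $(ih,jh)$ and diagonals parallel to $(1,1)$. Given $I\subset\{1,\dots,n-1\}$, move the node $(ih,jh)$ to $((i+\theta)h,jh)$ whenever $i\in I$ and $j$ is odd. We call the result $\mathcal T_h^I$.

Each triangle has height $h$, a horizontal side of length at least $h/2$, and diameter at most $2h$. Thus these meshes are quasi-uniform and shape-regular, uniformly in $I$.

A *row* consists of the triangles between two consecutive horizontal mesh lines, ordered from left to right. A side shared by two triangles of a row is *slanted* if its horizontal extent is at least $\theta h$. All such sides are slanted, except for the vertical ones on the lines $x_1=ih$ with $i\notin I$.

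For $p\in\mathbb R^2$, let $\Theta(p):=|p|-p_1$. Note that

$$p_2^2\le2|p|\,\Theta(p). \tag{2.3}$$

**Lemma 2.2.** *Let $T_1,\dots,T_K$ be consecutive triangles of a row whose common sides are slanted. Let $v\in\mathcal S^1(\mathcal T_h^I)$ and $p^j=\nabla v|_{T_j}$. Then*

$$\max_j|p^j|\le2\min_j|p^j|+C_\theta K\sum_{j=1}^K\Theta(p^j).$$

*Proof.* Let $p,p'$ be the gradients on two adjacent triangles. Their difference is orthogonal to the common side, so $|p_1-p_1'|\le\theta^{-1}|p_2-p_2'|$. By (2.3),

$$|p-p'|\le C\big(|p|^{1/2}+|p'|^{1/2}\big)\big(\Theta(p)+\Theta(p')\big)^{1/2}.$$

Hence $\big(|p|^{1/2}-|p'|^{1/2}\big)^2\le C(\Theta(p)+\Theta(p'))$. Sum the increments of $|p^j|^{1/2}$ along the chain and apply the Cauchy–Schwarz inequality. □

### 2.3 Comparison with Earlier Work

The closest finite element estimate for a compact operator that we know is that of Hafemeyer, Mannel, Neitzel and Vexler [9]. For a one-dimensional elliptic control problem, they obtain the $L^1$ rate $O(h)$ with piecewise constant controls. They assume that the dual variable has finitely many extremal points, all nondegenerate. Convergence of finite element approximations for a multidimensional source problem is studied in [10].

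In the plane, nondegeneracy assumptions also underlie the support recovery theorem of De Castro, Duval and Petit [7] and the linear convergence theorem of Cristinelli, Iglesias and Walter [6]. Holler and Wirth [11] derive $L^1$ rates in the noise level for anisotropic TV from growth conditions on dual variables. Our estimate (1.4) assumes no nondegeneracy, and our lower bound comes from the interaction of a degenerate edge with a nondegenerate one.

Several ideas are borrowed. Caillaud and Chambolle [4] quantified the smearing of an oblique edge for finite difference denoising, and Lemmas 2.1 and 2.2 are finite element counterparts of that mechanism. Sections 4.1 and 4.2 contain auxiliary facts on the continuous problem, for which we claim no priority. They combine the prescribed curvature viewpoint of [6, 7], an analytic Lyapunov–Schmidt reduction as in [14], and the selection principle of [2, 5]. The test function in Lemma 4.2 plays the role of the certificates for nonnegative measures in [8].

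## 3 Lower Bounds

In this section, we construct the datum for the Gaussian kernel and bound its finite element error from below. We then treat a smooth kernel that is not analytic.

### 3.1 An Example with Two Edges

Let $H_s=1_{(s,1)}$ and $Y(s)=GH_s$. Then $Y$ is a smooth curve in $L^2(0,1)$ with $Y(0)=G1$. We place one edge at $b=\frac12$ and choose the other by the next lemma. It says that splitting the edge at $b$, which corresponds to $Y''(b)$, helps to conceal a displacement of the edge at $a$.

**Lemma 3.1.** *There is $t\in(0,\frac12)$ such that, with $a=b-t$, the number*

$$\gamma:=\operatorname{dist}\big(Y'(a),\operatorname{span}\{Y(0),Y(a),Y(b),Y'(b)\}\big)$$

*is positive and*

$$\Big\|Y'(a)+\frac3t\big(Y(a)-Y(b)\big)+2Y'(b)-\frac t2Y''(b)\Big\|\le\frac\gamma4. \tag{3.1}$$

*Proof.* Taylor expansion at $b$ shows that the left side of (3.1) is $O(t^3)$, and that

$$Y'(a)+\frac2t\big(Y(a)-Y(b)\big)+Y'(b)=\frac{t^2}6Y'''(b)+O(t^3).$$

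The vectors $Y(0),Y(b),Y'(b),Y''(b),Y'''(b)$ are Gaussian convolutions of linearly independent distributions. By Section 2.1 they are linearly independent. As $t\to0$, the span defining $\gamma$ converges to the span of the first four. Hence $\gamma/t^2$ has a positive limit, and any small $t$ will do. □

We fix such a $t$. Let $\rho$ be the normalized component of $Y'(a)$ orthogonal to the span in Lemma 3.1. The smooth function $f(s):=(\rho,Y(s))$ satisfies

$$f(0)=f(a)=f(b)=f'(b)=0,\qquad f'(a)=\gamma. \tag{3.2}$$

The different stiffness of the two edges is described by the weight $W(s):=(s-a)^2(s-b)^4$.

**Lemma 3.2.** *There is $q\in L^2(\Omega)$ such that $J(v)=\|Dv\|-(A_\eta q,v)$ is nonnegative on $BV(\Omega)$ and satisfies*

$$J(v)\ge c\int_\Omega\big(W(x_1)|\nabla v|+\Theta(\nabla v)\big)\,dx\quad\text{for }v\in W^{1,1}(\Omega), \tag{3.3}$$

$$J(v)\le C\int_0^1W\,dv\quad\text{for bounded nondecreasing }v=v(x_1). \tag{3.4}$$

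*Proof.* Let $z_0(s)=s(1-s)/(s(1-s)+W(s))$. Then $0\le z_0\le1$, $z_0(0)=z_0(1)=0$, and $(1-z_0)/W$ is smooth and positive on $[0,1]$.

By (2.1), we can approximate $z_0$ in $C^6[0,1]$ by a function $z$ with $z'\in\operatorname{Ran}G$, such that $z-z_0$ vanishes at $0$ and $1$, to second order at $a$, and to fourth order at $b$. The Hermite remainder formula gives $|z-z_0|\le\|z-z_0\|_{C^6}W$. For a close enough approximation we therefore have

$$cW\le1-z\le CW,\qquad z\ge-\tfrac12,\qquad (z')^2\le C(1-z).$$

Again by (2.1), there is $\varphi\in\operatorname{Ran}G$ with $\int_0^1\varphi=1$ for which $B(s)=\int_0^s(\varphi-1)$ is uniformly as small as we wish. The field

$$Z(x)=\big(z(x_1),\,z'(x_1)B(x_2)\big)$$

is tangent to $\partial\Omega$. Moreover, $-\operatorname{div}Z=-z'(x_1)\varphi(x_2)=A_\eta q$ for some $q\in L^2(\Omega)$. Thus $J(v)=\int_\Omega(|\nabla v|-Z\cdot\nabla v)$ on $W^{1,1}(\Omega)$.

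Distinguishing the cases $z\ge\frac12$ and $|z|\le\frac12$, we find

$$|p|-zp_1=(1-z)|p|+z\Theta(p)\ge\tfrac17\big((1-z)|p|+\Theta(p)\big).$$

By (2.3), $|Z_2p_2|\le C\|B\|_\infty((1-z)|p|+\Theta(p))$. This proves (3.3) for small $B$, and $J\ge0$ on $BV(\Omega)$ follows by strict approximation. For nondecreasing $v(x_1)$ we have $J(v)=\int_0^1(1-z)\,dv$, which gives (3.4). □

**Example 3.1.** Let $A=A_\eta$, $u=H_a+H_b$ and $g=Au+\alpha q$, with $q$ from Lemma 3.2. Then $J\ge0$ and $J(u)=0$. Hence $u$ minimizes $E$, whatever the value of $\alpha>0$.

### 3.2 The Error for the Gaussian Kernel

**Theorem 3.1 (Lower bound of order $h^{1/4}$).** *Let $\eta,\alpha>0$ and $\theta\in(0,\frac12]$, and let $A=A_\eta$. There are $g\in L^2(\Omega)$ and $c,C>0$ with the following properties. The minimizer $u$ is a positive multiple of $H_a+H_b$. For every sufficiently small $h=1/n$, there is a set $I\subset\{i:|ih-a|\le4\sqrt h\}$ such that the minimizer $u_h\in\mathcal S^1(\mathcal T_h^I)$ satisfies*

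$$\int_{\Omega_h}|u-u_h|\,dx\ge ch^{1/4},\qquad \int_{\Omega_h}|u-u_h|^2\,dx\ge ch^{1/4},$$

*where $\Omega_h=\{x\in\Omega:|x_1-b|\le Ch^{1/4}\}$.*

*Proof.* Multiplying $g$ and $\alpha$ by the same positive number multiplies $u$ and $u_h$ by that number. It thus suffices to treat Example 3.1 for one value of $\alpha$, chosen in Step 1.

Let $\delta=\varepsilon\sqrt h$, where $\varepsilon\in(0,1)$ is chosen in Step 3. Until then, constants are independent of $\varepsilon$, and $h$ is small depending on $\varepsilon$. Note that $\delta^2\le h=o(\delta)$. Put

$$i_0=\lfloor(a-\delta)/h\rfloor,\qquad L=[i_0h,(i_0+1)h],\qquad I=\{i:|ih-a|\le4\sqrt h\}\setminus\{i_0,i_0+1\},$$

and let $m=(a+b)/2$.

*Step 1: a competitor with a split edge.* Define

$$v=\Big(1-\frac{3\delta}t\Big)H_{a-\delta}+\frac12\Big(1+\frac{3\delta}t\Big)\big(H_{b-2\delta-\sqrt{t\delta}}+H_{b-2\delta+\sqrt{t\delta}}\big).$$

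By Taylor expansion, $G(v-u)$ equals $-\delta$ times the vector in (3.1), up to $O(\delta^2)$.

Replace each $H_s$ in $v$ by the ramp that rises linearly from $0$ to $1$ on the interval $[ih,(i+1)h)$ containing $s$. The three columns concerned are bounded by unmoved vertical mesh lines. The resulting function $v_h$ therefore lies in $\mathcal S^1(\mathcal T_h^I)$, and $\|v_h-v\|_{L^1}\le Ch$.

With $\sigma=\|G1\|$, we get

$$\|A(v_h-u)\|=\sigma\|G(v_h-u)\|\le\sigma\gamma\delta/4+Ch.$$

Moreover, $v_h$ is nondecreasing, and $W\le C\delta^2$ on the support of $v_h'$. By (3.4), $J(v_h)\le C_1\delta^2$ with $C_1$ independent of $\alpha$ and $\varepsilon$.

Fix $\alpha=\sigma^2\gamma^2/(16C_1)$. Then (2.2) gives $2(E(v_h)-E(u))\le\sigma^2\gamma^2\delta^2/4$ for small $h$. Since $E(u_h)\le E(v_h)$, we conclude that

$$\|A(u_h-u)\|\le\frac{\sigma\gamma\delta}2,\qquad J(u_h)\le C\delta^2. \tag{3.5}$$

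The functions $u_h$ are bounded in $BV(\Omega)$ and $A$ is injective, so (3.5) also implies $u_h\to u$ in $L^1(\Omega)$.

*Step 2: the first edge is trapped in $L$.* We claim that

$$\int_{\{x_1\in(0,m)\setminus L\}}|\nabla u_h|\,dx\le Ch^{-1}J(u_h)\le C\varepsilon^2. \tag{3.6}$$

On $O=\{x\in\Omega:x_1<m,\ |x_1-a|\ge2\sqrt h\}$ we have $W\ge ch$. Hence (3.3) bounds the integral over $O$ as required.

For the rest, fix a row and one side of the column $L\times(0,1)$. Let $R$ be the union of the triangles in this row and on this side that are contained in $\{|x_1-a|\le4\sqrt h\}$. They form a chain as in Lemma 2.2 with $K\le Ch^{-1/2}$, and at least $ch^{-1/2}$ of them lie in $O$. All areas are comparable to $h^2$. Multiplying the inequality of Lemma 2.2 by $Kh^2$ gives

$$\int_R|\nabla u_h|\le C\int_{R\cap O}|\nabla u_h|+Ch^{-1}\int_R\Theta(\nabla u_h).$$

The sets $R$ do not overlap, and they cover the remaining region. Summation and (3.3) prove (3.6).

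*Step 3: the second edge must respond.* The weight $\omega=G^21/\sigma^2$ is positive and bounded, with integral one. Put

$$\bar u_h(s)=\int_0^1u_h(s,x_2)\omega(x_2)\,dx_2,\qquad\mu=\bar u_h'.$$

From the $BV$ bound, (3.3), (3.5) and (3.6),

$$\int_0^1|\mu|\le C,\qquad\int_0^1W|\mu|\le C\delta^2,\qquad\int_{(0,m)\setminus L}|\mu|\le C\varepsilon^2. \tag{3.7}$$

The product of $A(u_h-u)$ with the unit vector $\rho\otimes G1/\sigma$ equals $\sigma(\rho,G(\bar u_h-u))$. Writing $\bar u_h=\bar u_h(0)+\int_0^1H_s\,\mu(s)\,ds$ and using (3.2), we see that this product is $\sigma\int_0^1f\mu$. Therefore (3.5) yields

$$\Big|\int_0^1f\mu\Big|\le\frac{\gamma\delta}2. \tag{3.8}$$

We now evaluate the contribution of $(0,m)$. Since $\bar u_h\to u$ in $L^1$, the functions $\mu$ converge in distributions to the sum of the unit masses at $a$ and $b$. Together with the second bound in (3.7), this gives $\int_0^m\mu\to1$. By (3.2) and (3.7),

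$$\int_0^mf\mu=-\gamma\delta\int_0^m\mu+\gamma\int_0^m(s-a+\delta)\mu(s)\,ds+O(\delta^2).$$

In the last integral, the interval $L$ contributes $O(h)$. The rest is at most

$$\Big(\int_{(0,m)\setminus L}|\mu|\Big)^{1/2}\Big(\int_0^m(s-a+\delta)^2|\mu|\Big)^{1/2}\le C\varepsilon\delta$$

in absolute value. We fix $\varepsilon$ so small that $|\int_0^mf\mu|\ge\frac34\gamma\delta$ for all small $h$. Then (3.8) forces

$$\Big|\int_m^1f\mu\Big|\ge\frac{\gamma\delta}4. \tag{3.9}$$

*Step 4: localization.* Choose $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let $r=\Lambda\sqrt\delta$ and $f_r(s)=f(s)\chi((s-b)/r)$. By (3.2), $|f(s)|\le C(s-b)^2$ and $|f_r'|\le Cr$. Hence

$$\int_m^1|f-f_r||\mu|\le Cr^{-2}\int_m^1(s-b)^4|\mu|\le C\Lambda^{-2}\delta.$$

Fix $\Lambda$ so that the right side is at most $\gamma\delta/8$. For small $h$, the support of $f_r$ lies in $(m,1)$, and $\int_0^1f_r'u=-f_r(b)=0$. From (3.9) we obtain

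$$\frac{\gamma\delta}8\le\Big|\int_0^1f_r\mu\Big|=\Big|\int_0^1f_r'(\bar u_h-u)\Big|\le Cr\int_{\{|x_1-b|\le2r\}}|u_h-u|\,dx.$$

Both $r$ and $\delta/r$ are constant multiples of $h^{1/4}$, which proves the first inequality. The second follows from the Cauchy–Schwarz inequality, because the strip has area $4r$. □

**Remark 3.1.** The minimizer in Theorem 3.1 has $L^2$ modulus of continuity $O(t^{1/2})$. The bound (1.3) would give $\|u-u_h\|^2\le Ch^{1/3}$, contrary to the theorem. So strong monotonicity cannot be replaced by injectivity in [15, Remark 3.1], even for the operator of [15, Example 5.2].

### 3.3 The Error for a Smooth Kernel

**Theorem 3.2 (No algebraic rate without analyticity).** *Let $\eta,\alpha,\varepsilon>0$ and $\theta\in(0,\frac12]$. There are an operator $A$ satisfying (A1), with $A-A_\eta$ of rank one and norm at most $\varepsilon$, and a datum $g\in L^2(\Omega)$ with the following property. On the meshes $\mathcal T_h^I$ with $I=\{1,\dots,n-1\}$,*

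$$\limsup_{h\to0}h^{-\beta}\|u-u_h\|_{L^1(\Omega)}=\infty\qquad\text{for every }\beta>0.$$

*Proof. Step 1: the operator.* Take $z\in C_c^\infty(0,1)$ with $0\le z\le1$ and $z=1$ on $[\frac14,\frac34]$, and put $w=-z'(x_1)$. By density, there is a nonzero $q\in C_c^\infty(\Omega)$ with $\|w-A_\eta q\|\le\varepsilon\|q\|$. Define $A$ by

$$A^*p=A_\eta p+\|q\|^{-2}(p,q)(w-A_\eta q).$$

Its kernel is smooth, and $A^*q=w$. If a functional on $C^1(\bar\Omega)$ annihilates the range of $A^*$, then its Gaussian convolution is a multiple of $q$ in $\Omega$. This convolution vanishes on an open set, so the functional is zero. Thus (A1) holds.

On $W^{1,1}(\Omega)$ we have $J(v)=\int_\Omega(|\nabla v|-z\,\partial_1v)$. The integrand is nonnegative, and it equals $\Theta(\nabla v)$ in the strip $\frac14\le x_1\le\frac34$. Call $U\in W^{1,1}(0,1)$ *admissible* if $U'$ is nonnegative and supported in $[\frac13,\frac23]$. Every admissible $u$ has $J(u)=0$, and hence minimizes $E$ for $g=Au+\alpha q$.

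*Step 2: a slope bound.* Fix such $u$ and $g$, and put $\bar u_h(s)=\int_0^1u_h(s,x_2)\,dx_2$. In each row, apply Lemma 2.2 to the triangles contained in the strip, whose number is comparable to $1/h$. Multiplying by $h$ and summing over the rows, we get for small $h$

$$|\bar u_h'|\le C\big(\|Du_h\|+h^{-2}J(u_h)\big)\quad\text{a.e. on }[\tfrac13,\tfrac23].$$

Suppose that $U$ is smooth and admissible, that its first three derivatives are bounded by $M\ge1$, and that $\|A(U-u)\|\le h$. Then $\|A(\mathcal I_hU-u)\|\le CMh$, and Lemma 2.1 gives $J(\mathcal I_hU)\le CMh^2$. By (2.2), $J(u_h)\le CM^2h^2$. Consequently

$$|\bar u_h'|\le CM^2\quad\text{a.e. on }[\tfrac13,\tfrac23], \tag{3.10}$$

with $C$ independent of $h$ and $U$.

*Step 3: the datum.* Choose $\chi\in C_c^\infty(\frac13,\frac23)$ with $0\le\chi\le1$ and $\chi=1$ on $[0.4,0.6]$. We define functions $U_j$ with $U_j(0)=0$, starting from $U_1'=\chi$.

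Given $U_j$, let $M_j\ge1$ bound its first three derivatives, and put $\ell_j=2^{-j}/(4jM_j^2)$. Let $\Pi_j\ge0$ be smooth and $1$-periodic, with mean one and support in $[0,\ell_j]+\mathbb Z$. Set

$$U_{j+1}'(s)=U_j'(s)+2^{-j}\chi(s)\big(\Pi_j(\lambda_js)-1\big).$$

Here $\lambda_j$ is an increasing sequence of integers, chosen so that

$$\lambda_j\ge2^{j+1}/\ell_j,\qquad\|A(U_{j+1}-U_j)\|\le2^{-j}\lambda_j^{-j}.$$

This choice is possible. Indeed,

$$A(U_{j+1}-U_j)=2^{-j}\int_0^1\big(\Pi_j(\lambda_js)-1\big)\chi(s)AH_s\,ds,$$

and $j+1$ integrations by parts show that this is $O(\lambda_j^{-j-1})$ as $\lambda_j\to\infty$.

We have $U_j'=\chi\cdot\big(2^{1-j}+\sum_{i<j}2^{-i}\Pi_i(\lambda_i\,\cdot)\big)$. So the $U_j$ are admissible, and they converge in $W^{1,1}$ to an admissible $u$ with $u'\ge2^{-j}\chi\,\Pi_j(\lambda_j\,\cdot)$ for all $j$. We take $g=Au+\alpha q$.

*Step 4: the error.* Let $h=\lambda_j^{-j}$ with $j$ large. Then $\|A(u-U_j)\|\le h$, and (3.10) gives $|\bar u_h'|\le jM_j^2$ on $[\frac13,\frac23]$.

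Put $r=\ell_j/\lambda_j$. There is an interval $[s_0,s_0+r]\subset[0.45,0.55]$ over which $u$ increases by at least $2^{-j}/\lambda_j$. For $s\in(s_0-r,s_0)$ it follows that

$$u(s+2r)-u(s)\ge\frac{2^{-j}}{\lambda_j},\qquad|\bar u_h(s+2r)-\bar u_h(s)|\le2rjM_j^2=\frac{2^{-j-1}}{\lambda_j}.$$

Integrating over these $s$ gives $\|u-u_h\|_{L^1}\ge2^{-j-1}r/\lambda_j\ge\lambda_j^{-3}=h^{3/j}$. The assertion follows as $j\to\infty$. □

## 4 The Matching Upper Bound

In this section, we assume (A1) and (A2), fix arbitrary $g$ and $\alpha$, and prove (1.4). We describe the level sets of $u$, bound $\|v-u\|_{L^1}$ by the energy excess of $v$, and finally estimate the energy error.

### 4.1 The Level Sets

Write $J(F)=P(F)-\int_Fw\ge0$, and let $\mathcal M=\{F\subset\Omega:J(F)=0\}$, with sets identified up to null sets. The coarea formula reads

$$J(v)=\int_{\mathbb R}J(\{v>r\})\,dr. \tag{4.1}$$

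In particular, almost every level set of $u$ belongs to $\mathcal M$.

A subset $F$ of the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$ is a *$\Lambda$-minimizer* if $P_{\mathbb T}(F)\le P_{\mathbb T}(F')+\Lambda|F\triangle F'|$ for all $F'\subset\mathbb T$. We use the following regularity results; see [12, Part III] and [2, Theorem 4.2].

**(R)** *The boundary of a $\Lambda$-minimizer in $\mathbb T$ is a finite disjoint union of embedded closed $C^1$ curves. If $\Lambda$-minimizers $F_n$, with $\Lambda$ fixed, converge in $L^1$ to a set $F$ of class $C^2$, then for large $n$ the boundary $\partial F_n$ is the normal graph over $\partial F$ of a function $\psi_n$, and $\psi_n\to0$ in $C^1$.*

We transfer (R) to $\Omega$ by even reflection. The torus consists of four copies of $\Omega$. The perimeter of a set in $\mathbb T$ is at least the sum of its four relative perimeters, with equality for reflected sets. Hence a set satisfying the $\Lambda$-minimality inequality in $\Omega$ reflects to a $\Lambda$-minimizer.

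For the same reason, the reflection of $F\in\mathcal M$ minimizes $P_{\mathbb T}(F')-\int_{F'}w$, where $w$ is extended evenly and is Lipschitz. Its boundary therefore has curvature $w$ and is of class $C^2$. At a boundary point on a reflection axis, the outer normal is invariant under the reflection, so it is parallel to the axis.

It follows that the boundary of $F$ in $\bar\Omega$ consists of finitely many disjoint smooth curves. Each is either closed, or an arc meeting $\partial\Omega$ orthogonally away from the corners. We call these curves the *edges* of $F$.

Let $\Gamma$ be an edge, with arclength parametrization $x(t)$, outer normal $\nu(t)$ and curvature $\kappa(t)$. Because the sides of $\Omega$ are straight, $X(t,y)=x(t)+y\nu(t)$ defines coordinates on a neighborhood of $\Gamma$ in $\bar\Omega$. Moving $\Gamma$ to the graph $y=\psi(t)$, with $\psi$ small in $C^1(\Gamma)$, changes $J(F)$ by

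$$\Phi(\psi)=\int_\Gamma\Big(\sqrt{(1+\kappa\psi)^2+(\psi')^2}-1-\int_0^\psi w(X(t,y))(1+\kappa y)\,dy\Big)dt\ge0.$$

The second variation $Q(\psi)=\int_\Gamma\big((\psi')^2-(\partial_\nu w+\kappa^2)\psi^2\big)$ is thus nonnegative on $H^1(\Gamma)$. Its lowest eigenvalue is simple, with an $L^2$-normalized eigenfunction $e>0$. Hence

$$Q(\zeta)\ge c\|\zeta\|_{H^1}^2\qquad\text{whenever }\int_\Gamma\zeta e=0. \tag{4.2}$$

**Lemma 4.1.** *The family $\mathcal M$ is finite. Any two edges of its members are either disjoint, or equal with the same outer normal.*

*Proof.* The family $\mathcal M$ is compact in $L^1$. Suppose that it is infinite, and let $F$ have maximal area among its accumulation points.

By (R), some edge $\Gamma$ of $F$ carries nonzero functions $\psi_n\to0$ in $C^1$ with $\Phi(\psi_n)=0$. As local minimizers of $\Phi$, they solve its Euler–Lagrange equation $\mathcal N(\psi)=0$, with $\psi'=0$ at the endpoints if there are any. By this equation, they tend to zero in the space $C^2_N$ of $C^2$ functions satisfying the boundary condition.

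By (A2), $w$ is analytic near $\bar\Omega$. Therefore

$$C^2_N\times\mathbb R\to C(\Gamma)\times\mathbb R,\qquad(\psi,\lambda)\mapsto\Big(\mathcal N(\psi)-\lambda,\ \int_\Gamma\psi\Big)$$

is analytic near zero. Its derivative at zero is Fredholm of index zero. An element of the kernel satisfies $Q(\psi)=\lambda\int_\Gamma\psi=0$. By (4.2), $\psi$ is then a multiple of $e$ with mean zero, so $\psi=0$ and $\lambda=0$.

By the inverse function theorem, the small solutions of $\mathcal N(\psi)=\lambda$, $\int_\Gamma\psi=s$ form an analytic curve $(\psi_s,\lambda(s))$. The functions $\psi_n$ give nonzero roots of $\lambda$ accumulating at $0$. Hence $\frac d{ds}\Phi(\psi_s)=\lambda(s)\equiv0$. Moving $\Gamma$ by $\psi_s$ now produces accumulation points of $\mathcal M$ with area $|F|+s+O(s^2)$. This contradicts the choice of $F$.

Next let $F,F'\in\mathcal M$. The submodularity inequality

$$|D1_{F\cap F'}|+|D1_{F\cup F'}|\le|D1_F|+|D1_{F'}|$$

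and $J\ge0$ show that $F\cap F'$ and $F\cup F'$ belong to $\mathcal M$, and that these two measures are equal. Consider a common boundary point of the reflected sets. There $F\cap F'$ has density $0$ or $\frac12$, so the two normals are opposite or equal.

If they were opposite, $F\cap F'$ would have density $0$ and $F\cup F'$ density $1$. Neither set would have boundary near the point, contradicting the equality of measures. So the normals are equal, and the edges coincide by uniqueness for the ordinary differential equation $x''=-w(x)\nu$. □

We denote the distinct edges by $\Gamma_1,\dots,\Gamma_N$ and put $V=\operatorname{span}\{1_F:F\in\mathcal M\}$. This space is finite-dimensional and contains the constants. By (4.1), $u\in V$, and $u$ drops by a constant $j_i\ge0$ across $\Gamma_i$ in the direction $\nu$.

### 4.2 Growth of the Energy

Let $d(F)=\min_{F'\in\mathcal M}|F\triangle F'|$. Since $Q$ may have a kernel, $J(F)$ alone need not control $d(F)^2$. The missing control comes from the data term.

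**Lemma 4.2.** *There are $\phi\in\operatorname{Ran}A^*$ with $\phi\perp V$ and $C>0$ such that every set $F\subset\Omega$ of finite perimeter satisfies*

$$R(F):=d(F)^2-\int_F\phi\le C\sqrt{J(F)}. \tag{4.3}$$

*Proof.* We first treat small normal graphs. On an edge $\Gamma$, write $\psi=se+\zeta$ with $\int_\Gamma\zeta e=0$. As a form on $H^1$, $\Phi''(\psi)$ differs from $Q$ by $O(\|\psi\|_{C^1})$. Also $e$ and $\zeta$ are $Q$-orthogonal, so $|\Phi'(se)\zeta|\le Cs^2\|\zeta\|_{H^1}$.

Expanding at $se$ and using $\Phi(se)\ge0$ and (4.2), we get $\Phi(\psi)\ge c\|\zeta\|_{H^1}^2-Cs^2\|\zeta\|_{H^1}$ for $\psi$ small in $C^1$. Hence

$$\|\zeta\|_{H^1}\le C\big(\sqrt{\Phi(\psi)}+\|\psi\|_{L^2}^2\big). \tag{4.4}$$

Choose $\phi_0\in C^1(\bar\Omega)$ equal to the coordinate $y$ near every $\Gamma_i$, and with integral zero on each component of $\Omega\setminus\bigcup_i\Gamma_i$. By (A1) and (2.1), for any $\varepsilon>0$ there is $\phi\in\operatorname{Ran}A^*$ with

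$$\|\phi-\phi_0\|_{C^1}\le\varepsilon,\qquad\phi\perp V,\qquad\int_{\Gamma_i}\phi\,e_i=0\quad(1\le i\le N).$$

Moving $\Gamma$ by $\psi$ changes $\int_F\phi$ by

$$\int_\Gamma\phi\,\zeta+\tfrac12\big(1+O(\varepsilon+\|\psi\|_\infty)\big)\|\psi\|_{L^2}^2\ \ge\ \tfrac14\|\psi\|_{L^2}^2-C\sqrt{\Phi(\psi)}.$$

The inequality holds for small $\varepsilon$ and $\psi$, by (4.4) and $|\phi|\le\varepsilon$ on $\Gamma$.

If $F$ arises from a member of $\mathcal M$ by such moves $\psi_i$ of its edges, then $d(F)^2\le C\sum_i\|\psi_i\|_{L^2}^2$ and $J(F)=\sum_i\Phi_i(\psi_i)$. After multiplying $\phi$ by a large constant, we obtain (4.3) for these sets.

For the general case, let $F_\tau$ minimize $J-\tau R$ for $0<\tau\le1$. The functional $R$ is bounded, and it is Lipschitz with respect to $|F\triangle F'|$. Hence the sets $F_\tau$ exist and reflect to $\Lambda$-minimizers with $\Lambda$ independent of $\tau$. Comparison with the empty set gives $J(F_\tau)\le C\tau$, so all their $L^1$ limit points as $\tau\to0$ lie in $\mathcal M$.

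By compactness and (R), there is $\tau_0>0$ such that the case already proved applies to $F_\tau$ for all $\tau\le\tau_0$. For every $F$ we then have

$$J(F)-\tau R(F)\ge J(F_\tau)-C\tau\sqrt{J(F_\tau)}\ge-C'\tau^2.$$

If $0<J(F)\le\tau_0^2$, take $\tau=\sqrt{J(F)}$. If $J(F)=0$, then $R(F)=0$. If $J(F)>\tau_0^2$, use the boundedness of $R$. □

**Lemma 4.3.** *If $v\in BV(\Omega)$ and $\mathcal E:=E(v)-E(u)\le1$, then*

$$\|v-u\|_{L^1}+\|v-u\|^2\le C\mathcal E^{1/4}.$$

*Proof.* By the relative isoperimetric inequality and $\int_\Omega w=0$, we have $J(F)\ge\frac12P(F)$ whenever $F$ or its complement has small area. The functions $v$ in question are bounded in $L^1$. So there is $T$, independent of $v$, such that this applies to $F_r=\{v>r\}$ for $|r|\ge T$, and such that $|\{|v|>T\}|\le\frac12$.

Let $v^T$ be the truncation of $v$ at $\pm T$. The Sobolev–Poincaré inequality, (4.1) and (2.2) give

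$$\|v-v^T\|\le C\|D(v-v^T)\|\le CJ(v)\le C\mathcal E. \tag{4.5}$$

Let $\hat F_r$ be the first nearest set to $F_r$ in a fixed enumeration of $\mathcal M$, and put $\hat v=-T+\int_{-T}^T1_{\hat F_r}\,dr\in V$. By Lemma 4.2, (4.1) and $\phi\perp V$,

$$\|v^T-\hat v\|_{L^1}^2\le2T\int_{-T}^Td(F_r)^2\,dr\le C\sqrt{J(v)}+2T(\phi,v^T-u).$$

Since $\phi\in\operatorname{Ran}A^*$, we have $|(\phi,v-u)|\le C\|A(v-u)\|$. By (2.2) and (4.5), the right side above is at most $C\mathcal E^{1/2}$. Hence $\|v-\hat v\|_{L^1}\le C\mathcal E^{1/4}$.

The operator $A$ is injective on the finite-dimensional space $V$ and bounded from $L^1$ to $L^2$. Therefore

$$\|\hat v-u\|_{L^1}\le C\|A(\hat v-u)\|\le C\|\hat v-v\|_{L^1}+C\|A(v-u)\|\le C\mathcal E^{1/4}.$$

This proves the $L^1$ bound. The $L^2$ bound follows from (4.5) and $\|v^T-u\|^2\le C\|v^T-u\|_{L^1}$. □

### 4.3 Convergence Rate

**Theorem 4.1 (Upper bound of order $h^{1/4}$).** *Let $A$ satisfy (A1) and (A2), and let $g\in L^2(\Omega)$ and $\alpha>0$. On every shape-regular triangulation of $\Omega=(0,1)^2$ with maximal diameter $h$,*

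$$E(u_h)-E(u)\le Ch,\qquad\|u-u_h\|_{L^1}+\|u-u_h\|^2\le Ch^{1/4}.$$

*The constant depends only on $A$, $g$, $\alpha$ and a lower bound for the angles of the mesh.*

*Proof.* Since $E(u_h)\le E(0)$, it suffices to consider small $h$. In fixed disjoint tubes $O_i$ around the edges, $u=c_i+j_i1_{\{y<0\}}$.

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,-1]$ and $S(y)+S(-y)=1$. Put $\varepsilon=\sqrt h$. Define $u_\varepsilon=c_i+j_iS(-y/\varepsilon)$ in $O_i$ and $u_\varepsilon=u$ elsewhere, and let $v_h=\mathcal I_hu_\varepsilon$.

Both $v_h-u$ and $\nabla v_h$ are supported in the layers $|y|\le2\varepsilon$, and $\|v_h-u_\varepsilon\|_{L^1}\le Ch^2\varepsilon^{-1}\le Ch$. The difference $u_\varepsilon-u$ is bounded, odd in $y$, and supported in $|y|\le\varepsilon$. Consequently

$$\Big|\int_{O_i}\varphi\,(v_h-u)\Big|\le Ch\|\varphi\|_{C^1}\qquad\text{for }\varphi\in C^1(\bar O_i). \tag{4.6}$$

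In particular, $\|A(v_h-u)\|\le Ch$.

Apply Lemma 2.1 with $-y$ in place of $y$ and $M=C\varepsilon^{-3}$. The layers have area $O(\varepsilon)$, so the total error from that lemma is $O(h^2\varepsilon^{-2})=O(h)$. Since $\nabla y$ is tangent to $\partial\Omega$, integration by parts yields

$$\|Dv_h\|-\|Du\|\le-\sum_i\int_{O_i}\nabla y\cdot D(v_h-u)+Ch=\sum_i\int_{O_i}(\Delta y)(v_h-u)+Ch\le Ch,$$

where the last step is (4.6). Hence $E(u_h)\le E(v_h)\le E(u)+Ch$, and Lemma 4.3 completes the proof. □

**Remark 4.1.** On the unperturbed uniform mesh, replacing the two jumps of Example 3.1 by ramps gives an energy excess $O(h^2)$, by (2.2) and (3.4). Lemma 4.3 then yields $\|u-u_h\|_{L^1}\le Ch^{1/2}$. Thus moving a fraction $O(h^{1/2})$ of the nodes, all near $x_1=a$, raises the error near $x_1=b$ from $O(h^{1/2})$ to the exact order $h^{1/4}$.

## 5 Conclusions

For TV regularized Gaussian deblurring on the square, $1/4$ is the largest exponent for which $\|u-u_h\|_{L^1}$ obeys a power bound for every fixed datum on all shape-regular meshes. The corresponding exponent for $\|u-u_h\|_{L^2}$ is $1/8$. The lower bound concerns the discrete minimizer itself, so it limits the final accuracy of any convergent solver, including those of [15]. For kernels that are merely smooth, injectivity guarantees no algebraic rate.

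Our lower bounds use perturbed meshes. Whether the exponent $1/4$ can be improved for all data on exactly uniform meshes remains open.
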